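\documentclass{article}

\usepackage{times}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{theorem}{section}

\newcommand\EE{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\RR{\mathbb R}
\newcommand\DD{\mathbb D}
\newcommand\cL{\mathcal L}
\newcommand\cK{\mathcal K}
\newcommand\cS{\mathcal S}
\newcommand\cG{\mathcal G}
\newcommand\cN{\mathcal N}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Can a homothetic forward performance process branch?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a standard class of factor models, a homothetic forward performance process is a positive solution of a linear parabolic equation run in the ill-posed direction of time. For bounded, uniformly elliptic coefficients, it is known to be determined by its initial value. We allow arbitrary locally elliptic, locally Lipschitz, time-independent coefficients and ask whether two such processes can agree up to some date and differ afterwards. With one factor, this never happens at a positive date. The same theorem shows that the semigroup of every such one-dimensional diffusion is injective on bounded continuous functions. Branching at date zero does occur with one factor, unless the initial value satisfies an integrability condition. With two factors, we construct a non-explosive model with real-analytic coefficients in which a continuum of forward performance processes coincide with Merton's deterministic criterion up to time one, and then prescribe different portfolios.
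\end{abstract}

{\bf Keywords:} \begin{small}Forward performance process, factor form, time-reversed parabolic equation, backward uniqueness, space-time harmonic function.\end{small}

\section{Introduction}

A forward performance process, as introduced in \cite{HH} and \cite{MZ}, is a family of random utility functions $(U_t)_{t\geq0}$ such that the utility of every admissible wealth process is a supermartingale, and the utility of some wealth process is a martingale. Part of the appeal of this notion is that the investor states her preferences today and not for a distant date. However, $U_0$ alone does not determine $U$, because the volatility of $U$ can be chosen with great freedom (cf. \cite{EKM}, \cite{AS}). Nadtochiy and Tehranchi \cite{NT} proposed to remove this freedom by fixing a diffusion $Y$ and requiring a \emph{factor form}: $U_t(x)$ must be a deterministic function of $(t,Y_t,x)$. The initial preferences should then determine all later ones.

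\subsection{The continuation problem}

For homothetic preferences, the factor form leads to the positive solutions of
\begin{equation}\label{eq.main}
u_t+\cL u=0,\qquad \cL=\sum_{i,j=1}^n a^{ij}(y)\partial^2_{y^iy^j}+\sum_{i=1}^n b^i(y)\partial_{y^i}+c(y),
\end{equation}
on $[0,\infty)\times\RR^n$. If the coefficients are bounded, uniformly H\"older continuous and uniformly elliptic, then $u(\cdot,y)$ is a Laplace transform, by the generalized Widder theorem of \cite{NT}. In particular, $u$ is analytic in time. These assumptions exclude most models used in practice, including the examples in \cite{NT}. We therefore ask whether the factor form removes the indeterminacy by itself. \emph{Can two forward performance processes, in the same market and with the same factor, agree up to a date $t_0$ and differ afterwards?} If so, we say that they \emph{branch} at $t_0$.

For arbitrary positive solutions of (\ref{eq.main}), branching is easy to arrange. Tychonoff's series \cite{Ty} gives a bounded solution of $u_t+u_{yy}=0$ on $\RR\times(-1,1)$ with compact support in time. One can add a constant to it and map the interval onto $\RR$. This example lets information enter through an accessible boundary, and it produces only a strict local martingale. The question is whether the true martingale property, required in the definition of a forward performance process, prevents branching.

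\subsection{Existing results}

Avanesyan, Shkolnikov and Sircar \cite[Corollary 2.16 of the arXiv version]{ASS} prove uniqueness for a given $u(0,\cdot)$, assuming bounded coefficients and an integrability condition on $u(0,\cdot)$. Their argument uses the Laplace representation, which rests on the separation of variables in \cite{KT}. For general coefficients, this separation fails already when $n=1$, a fact tied to the tail $\sigma$-field of the diffusion (cf. \cite{Ro}, \cite{KL}). In the language of partial differential equations, our question is one of backward uniqueness. The classical theory \cite{LM} takes place in a Hilbert space, to which our solutions need not belong. The time analyticity theorems of \cite{LZ} and \cite{DZ} do cover unbounded solutions, but they assume a lower Ricci curvature bound or uniform ellipticity bounds. Miller's counterexample \cite{Mi} relies on coefficients that are irregular in time, whereas ours do not depend on time.

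\subsection{Results of this paper}

We assume local ellipticity and local regularity of the coefficients, with no growth conditions. For homothetic processes, the answer is as follows.
\begin{itemize}
\item With one factor, there is no branching at any $t_0>0$. There is none at $t_0=0$ if the Feynman--Kac semigroup of $\cL$ can be applied to $u(0,\cdot)$ for some positive time (Theorem \ref{th.unique} and Corollary \ref{cor.unique}).
\item Without the latter condition, branching at $t_0=0$ occurs for a single factor with constant volatility and a smooth nondecreasing drift (Theorem \ref{th.zero}).
\item With two factors, branching occurs at $t_0=1$, with real-analytic coefficients and a constant initial value (Theorem \ref{th.two}).
\end{itemize}
In both examples, the stocks follow the Black--Scholes model. The coefficients of the factor are constructed by induction, and we have no bound on their growth.

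Section \ref{se.model} describes the model and expresses the martingale property in terms of $u$. Section \ref{se.unique} proves the uniqueness theorem, and Section \ref{se.ex} presents the examples. Standard facts are collected in Appendix A, and three approximation results are proved in Appendix B.

\section{Homothetic processes in a factor form}\label{se.model}

\subsection{Stochastic factor model}

Let $W$ and $W^\perp$ be independent Brownian motions in $\RR^n$, and let $\rho\in[-1,1]$. The interest rate is zero. There are $n$ stocks and $n$ factors:
$$
\frac{dS^i_t}{S^i_t}=\lambda^i(Y_t)dt+dW^i_t,\qquad
dY_t=\mu(Y_t)dt+\sigma^T(Y_t)\Big(\rho\, dW_t+\sqrt{1-\rho^2}\,dW^\perp_t\Big).
$$
We assume that $\lambda,\mu,\sigma$ are locally Lipschitz, that the matrix $\sigma$ is everywhere invertible, and that $Y$ does not explode. The stock volatility is normalized, which does not affect the set of wealth processes. A portfolio $\pi$ generates the wealth $dX^\pi=X^\pi\pi\cdot(\lambda\, dt+dW)$. For $n=1$, this is the homothetic setting of \cite{NT}. For general $n$, the correlation structure is of the type considered in \cite{ASS}.

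Fix $\gamma<1$, $\gamma\neq0$, and put $\Gamma=\gamma/(1-\gamma)$ and $\delta=1/(1+\Gamma\rho^2)$. Following \cite{Za}, we write
\begin{equation}\label{eq.U}
U_t(x)=\frac{x^\gamma}{\gamma}\,u(t,Y_t)^\delta,\qquad 0<u\in C^{1,2}([0,\infty)\times\RR^n),
\end{equation}
and define $\cL$ by
$$
a=\tfrac12\sigma^T\sigma,\qquad b=\mu+\Gamma\rho\,\sigma^T\lambda,\qquad c=\Gamma|\lambda|^2/(2\delta).
$$
By It\^o's formula, the drift of $U_t(X^\pi_t)$ is
$$
U_t(X^\pi_t)\Big[\delta\,\frac{u_t+\cL u}{u}-\frac{\gamma(1-\gamma)}{2}|\pi-\pi^*|^2\Big],
\qquad \pi^*=\frac{\lambda+\delta\rho\,\sigma D_y\log u}{1-\gamma}.
$$
By a \emph{homothetic forward performance process} we mean a field (\ref{eq.U}), with $u$ solving (\ref{eq.main}), which is a forward performance process for every initial value of $Y$. Its optimal portfolio is necessarily $\pi^*$.

\subsection{Invariant solutions}

Let $\xi$ be the diffusion generated by $\cL-c$, and let $\tau_\infty$ be its explosion time. For $f\geq0$, put
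$$
P_tf(y)=\EE_y\Big[e^{\int_0^tc(\xi_s)ds}f(\xi_t);\ t<\tau_\infty\Big]\in[0,\infty].
$$
We write $u(t)$ for $u(t,\cdot)$. Every nonnegative solution of (\ref{eq.main}) satisfies $u(s)\geq P_{t-s}u(t)$ for $s\leq t$.

\begin{definition}
A nonnegative classical solution of (\ref{eq.main}) is \emph{invariant} on a time interval $J$ if $u(s)=P_{t-s}u(t)$ for all $s\leq t$ in $J$.
\end{definition}

\begin{lemma}\label{le.inv}
If $U$ is a homothetic forward performance process, then $u$ is invariant on $[0,\infty)$. Conversely, if $\gamma\in(0,1)$, every positive invariant solution defines such a process, with all locally square integrable portfolios admissible.
\end{lemma}

\begin{proof}
The process $Z=U(X^{\pi^*})/U_0(X_0)$ is a stochastic exponential. Stop it at $T\wedge\tau_j$, where $\tau_j$ is the exit time of the factor from the ball of radius $j$, and use it as a density. Under the new measure, the stopped factor has drift $b+2aD_y\log u$. This is the drift of the Doob transform of $\cL$ by $u$. Hence,
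$$
\EE[Z_T;\ \tau_j>T]=\frac{1}{u(0,y)}\,\EE_y\Big[e^{\int_0^Tc(\xi_s)ds}u(T,\xi_T);\ \tau_j>T\Big],
$$
and $\EE Z_T=P_Tu(T)(y)/u(0,y)$. Thus, $Z$ is a martingale for every $y$ if and only if $u(0)=P_Tu(T)$ for every $T$. In that case, for $0<s<T$, the function $u(s)-P_{T-s}u(T)$ is nonnegative, continuous (see Appendix A) and annihilated by $P_s$, so it vanishes. Finally, if $\gamma\in(0,1)$, every $U(X^\pi)$ is a positive local supermartingale, and hence a supermartingale.
\end{proof}

\begin{remark}\label{rem.BS}
Let $\cL_0$ be a smooth, locally elliptic generator of a non-explosive diffusion on $\RR^n$, with coefficients $a,b$. Take a constant $\lambda$, and put $\sigma=(2a)^{1/2}$ and $\mu=b-\Gamma\rho\sigma\lambda$. By Girsanov's theorem, $Y$ does not explode. For $\gamma\in(0,1)$, every positive invariant solution $u$ for $\cL_0$ then gives the forward performance process
$$
U_t(x)=\frac{x^\gamma}{\gamma}\,e^{-\Gamma|\lambda|^2t/2}\,u(t,Y_t)^\delta
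$$
for Black--Scholes stocks. The choice $u\equiv1$ is Merton's criterion. If $\rho\neq0$, distinct solutions $u,v$ with $u(0)=v(0)$ have distinct optimal feedback portfolios. Otherwise $u/v$ would depend only on $t$, and (\ref{eq.main}) would make it constant.
\end{remark}

From now on, only $\cL$ matters, and the letters $\lambda,\mu,\sigma$ are free for other uses.

\section{Uniqueness in one-factor models}\label{se.unique}

In this section, $n=1$. Let $u,v$ be invariant solutions on an open interval containing $[-T,T]$, with $u(0)=v(0)$. Put $w=u-v$ and $\bar u=u+v$. We show that $w$ vanishes for $0\leq t\leq\kappa^2T/12$, where $\kappa\in(0,1/10)$ is an absolute constant, fixed in the proof of Lemma \ref{le.zeros}. Put $\varepsilon=\kappa T$.

As in the moment method of control theory \cite{FR}, we exploit the relations that $w(0)=0$ imposes on the Laplace transform of $w$ at Dirichlet eigenvalues. A certain quadratic expression in this transform changes sign between consecutive eigenvalues. On an interval adapted to the frequency, the resulting zeros force exponential decay.

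\subsection{Choice of the interval}

Fix an arbitrary state, and pass to the natural scale of $\xi$, with this state as the origin. Then $\cL=m^{-1}\partial_x^2+c$ on an open interval $I\ni0$, with $m>0$. For $z<r$ in $I$, let $\lambda_1(z,r)<\lambda_2(z,r)<\dots$ be the Dirichlet eigenvalues of $-\cL$ on $(z,r)$. Let $K_s(z,r)=f(r)$, where $\cL f=sf$, $f(z)=0$, $f'(z)=1$. For $M>-\lambda_1(z,r)$, we have $K_M(z,r)>0$ and
\begin{equation}\label{eq.prod}
K_{M+p}(z,r)=K_M(z,r)\prod_{k\geq1}\Big(1+\frac{p}{\lambda_k(z,r)+M}\Big),\qquad p\in\mathbb C.
\end{equation}
Fix $x_0>0$ with $\pm x_0\in I$. For $M>0$ and $x_0<R\in I$, put
$$
\mu_k=\lambda_k(0,R)+M,\qquad\Theta=\sum_k\frac1{\mu_k},\qquad\beta=\frac1{K_M(0,R)}\int_0^T\bar u(t,R)\,dt.
$$
We call $R$ \emph{good} if $\mu_1\geq M/2$ and $\Theta\leq\varepsilon$. In this section, $M$ is large, and the constants $C$ depend on neither $M$ nor $R$.

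\begin{lemma}\label{le.good}
Every good $R$ satisfies
\begin{equation}\label{eq.term}
\int_0^RK_M(z,R)\,\bar u(T,z)m(z)\,dz\leq CK_M(0,R).
\end{equation}
Moreover, there exists a good $R$ with $(\beta+e^{-MT})e^{-M\Theta/6}\leq Ce^{-\varepsilon M/6}$.
\end{lemma}

\begin{proof}
Let $R$ be good, and let $\tau$ be the exit time of $\xi$ from $(0,R)$. Consider the measures
$$
q(dt)=\EE_{x_0}\big[e^{\int_0^\tau c};\ \tau\in dt,\ \xi_\tau=R\big],\qquad
q_z(dt)=\EE_{z}\big[e^{\int_0^\tau c};\ \tau\in dt,\ \xi_\tau=0\big].
$$
Their Laplace transforms are $\hat q(s)=K_s(0,x_0)/K_s(0,R)$ and $\hat q_z(s)=K_s(z,R)/K_s(0,R)$. By (\ref{eq.prod}), the probability measure $e^{-Mt}q(dt)/\hat q(M)$ has transform
$$
\prod_k\frac{1+p/\mu_k'}{1+p/\mu_k},\qquad \mu_k'=\lambda_k(0,x_0)+M\geq\mu_k .
$$
So it is the law of a sum of independent variables, the $k$-th of which is zero with probability $\mu_k/\mu_k'$ and is otherwise exponential with rate $\mu_k$ (cf. \cite{Ke}). The mean of the sum is at most $\varepsilon$. The same holds for $q_z$, and Markov's inequality gives
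\begin{equation}\label{eq.markov}
\hat q(M)\leq2q[0,2\varepsilon],\qquad \hat q_z(M)\leq2q_z[0,2\varepsilon].
\end{equation}
If $\mu_1=M/2$, then $\mu_1/\mu_1'\leq2/3$. Treating the first summand separately, we obtain in this case
\begin{equation}\label{eq.well}
\frac{q[0,3\varepsilon]}{\hat q(M)}\geq\frac12\cdot\frac13\int_0^\varepsilon e^{Mt}\,\frac M2e^{-Mt/2}dt=\frac{e^{\varepsilon M/2}-1}6 .
\end{equation}

Let $p_t(\cdot,\cdot)$ be the symmetric kernel of $P_t$ with respect to $m\,dx$. The strong Markov property gives $\int_0^{3\varepsilon}p_t(z,0)dt\geq q_z[0,2\varepsilon]\int_0^\varepsilon p_t(0,0)dt$. Together with (\ref{eq.markov}), this yields
$$
\int_0^R\hat q_z(M)\bar u(T,z)m(z)dz\leq C\int_0^{3\varepsilon}P_t\bar u(T)(0)\,dt=C\int_{T-3\varepsilon}^T\bar u(t,0)\,dt,
$$
which is (\ref{eq.term}).

Let $d_R(t)$ be the contribution to $P_{T-t}\bar u(T)(x_0)$ of the paths that visit $R$ by time $T-t$. Then $d_R(t)\leq\bar u(t,x_0)$, and $d_R(t)\downarrow0$ as $R\uparrow\sup I$. By invariance and the strong Markov property, $d_R(t)\geq\int_0^{T-t}\bar u(t+t',R)q(dt')$. We integrate this over $t\in[-T,T]$ and use $K_M(0,x_0)\geq1$, to obtain
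\begin{equation}\label{eq.beta}
\beta\leq\frac{\hat q(M)}{q[0,3\varepsilon]}\int_{-T}^Td_R(t)\,dt .
\end{equation}
In particular, $\beta\leq C$ for every good $R$.

For $R$ near $x_0$, both conditions for being good hold strictly. As $R$ grows, $\mu_1$ decreases and $\Theta$ increases, both continuously. There are three possibilities. If some good $R$ has $\Theta=\varepsilon$, we use $\beta\leq C$. If some good $R$ has $\mu_1=M/2$, then $\beta\leq Ce^{-\varepsilon M/2}$, by (\ref{eq.well}) and (\ref{eq.beta}). Otherwise every $R$ is good, and $\beta\to0$ as $R\uparrow\sup I$, by (\ref{eq.markov}) and (\ref{eq.beta}). The second assertion follows in each case.
\end{proof}

\subsection{Counting zeros}

Introduce the entire functions
$$
A(s)=\int_0^Te^{-st}w(t,0)\,dt,\qquad B(s)=\int_0^Te^{-st}w_x(t,0)\,dt.
$$
Let $\psi_s$ solve $\cL\psi=-s\psi$, $\psi(0)=1$, $\psi'(0)=0$, and put $N(s)=\psi_s(R)/K_{-s}(0,R)$. We evaluate these functions at
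$$
s_0=p_0-M,\qquad\text{where}\quad p_0=(1+i)\sigma,\quad\sigma=M/\kappa .
$$

\begin{lemma}\label{le.zeros}
For every good $R$,
$$
\big|A(s_0)\big(B(s_0)+N(s_0)A(s_0)\big)\big|\leq C(\beta+e^{-MT})e^{-M\Theta/6}.
$$
\end{lemma}

\begin{proof}
Write $s=p-M$, and put
$$
\Pi(p)=\prod_k\Big(1+\frac p{\mu_k}\Big),\qquad
G(p)=A(s)\,\frac{A(s)\psi_s(R)+B(s)K_{-s}(0,R)}{K_M(0,R)} .
$$
By (\ref{eq.prod}), the quantity to be estimated is $|G(p_0)/\Pi(-p_0)|$. We may assume that $G\not\equiv0$.

\emph{Zeros of $G$.} At $p=\mu_k$, we have $K_{-s}(0,R)=0$, and $\psi_s(R)$ has sign $(-1)^k$, by Sturm's oscillation theorem and the Wronskian identity. So $(-1)^kG(\mu_k)\geq0$. For $\eta>0$, the function $G(p)+\eta\psi_s(R)$ therefore has a zero in every $(\mu_k,\mu_{k+1})$. Letting $\eta\downarrow0$ and using Hurwitz's theorem, we obtain zeros $z_k\in[\mu_k,\mu_{k+1}]$ of $G$, none listed more often than its multiplicity.

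\emph{A bound for $G$.} Since $w(0)=0$, the function $\hat w(s,x)=\int_0^Te^{-st}w(t,x)dt$ solves $(\cL+s)\hat w=-e^{-sT}w(T)$. Variation of constants gives
$$
A(s)\psi_s(R)+B(s)K_{-s}(0,R)=\hat w(s,R)+e^{-sT}\int_0^RK_{-s}(z,R)w(T,z)m(z)\,dz .
$$
For $\re p\geq0$ and $\mu'\geq\mu>0$, we have $|1-p/\mu'|\leq|1+p/\mu|$. Hence $|K_{-s}(z,R)|\leq K_M(z,R)|\Pi(p)|$. By (\ref{eq.term}),
$$
|G(p)|\leq C\big(\beta+|e^{-(p-M)T}\Pi(p)|\big),\qquad\re p\geq M .
$$
The second term is large near the imaginary axis, so we bend the half-plane. Put
$$
\Psi(p)=p-2M-\frac1T\sum_k\log\Big(1+\frac p{\mu_k}\Big),\qquad\Omega=\{\re p>0,\ \re\Psi(p)>0\}.
$$
In the right half-plane, $|\Psi'-1|\leq\Theta/T\leq\kappa$. So $\Psi$ is injective there, increasing on $(0,\infty)$, and
\begin{equation}\label{eq.Psi}
|\Psi(p)-p|\leq\kappa(2\sigma+|p|).
\end{equation}
In particular, $p_0\in\Omega$. As $|\Pi|\geq1$, we have $\Omega\subset\{\re p>2M\}$, and $\re\Psi=0$ on $\partial\Omega$. By the definition of $\Omega$,
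$$
|G|\leq G_*:=C(\beta+e^{-MT})\quad\text{on }\overline\Omega .
$$

\emph{Division by the zeros.} Put $x(r)=\max(\Psi(r),0)$ for $r>0$, and
$$
\Lambda(\omega,x)=\log\Big|\frac{\omega-x}{\omega+x}\Big| .
$$
If $x(z_k)>0$, the function $(\Psi-x(z_k))/(\Psi+x(z_k))$ has modulus one on $\partial\Omega$ and tends to one at infinity. Its only zero in $\Omega$ is a simple one at $z_k$. We divide $G$ by finitely many of these functions and apply the maximum principle for bounded holomorphic functions. Since $\Lambda(\cdot,0)=0$, this gives
\begin{equation}\label{eq.blaschke}
\log|G(p_0)|\leq\log G_*+\sum_k\Lambda\big(\Psi(p_0),x(z_k)\big).
\end{equation}
If $|\omega-p_0|\leq\sigma/2$ and $x\geq0$, both $|\omega\pm x|$ are comparable to $\sigma+x$. Hence, with an absolute constant $C_0$,
$$
|\nabla_\omega\Lambda|\leq\frac{C_0}{\sigma+x},\qquad
|\partial_x\Lambda|\leq\frac{2|\omega|}{|x^2-\omega^2|}\leq\frac{C_0\,\sigma}{(\sigma+x)^2}.
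$$
So $\Lambda(\Psi(p_0),\cdot)$ has total variation at most $C_0$. By interlacing, replacing all $z_k$ by $\mu_k$ changes the sum in (\ref{eq.blaschke}) by at most $C_0$. The same bounds and (\ref{eq.Psi}) give
$$
\Lambda\big(\Psi(p_0),x(\mu_k)\big)\leq\Lambda(p_0,\mu_k)+C_1\kappa\,\frac\sigma{\sigma+\mu_k},
$$
with an absolute constant $C_1$. We fix $\kappa$ so that $C_1\kappa\leq1/2$. Finally,
$$
\Lambda(p_0,\mu_k)-\log\Big|1-\frac{p_0}{\mu_k}\Big|=-\log\Big|1+\frac{p_0}{\mu_k}\Big|\leq-\frac\sigma{\sigma+\mu_k},
$$
and $\sigma/(\sigma+\mu_k)\geq M/(M+\mu_k)\geq M/(3\mu_k)$. Summing over $k$, we obtain
$$
\log|G(p_0)/\Pi(-p_0)|\leq\log G_*+C_0-M\Theta/6 .\qedhere
$$
\end{proof}

\begin{lemma}\label{le.weyl}
For every good $R$, we have $\re N(s_0)-2\im N(s_0)\geq1/x_0$.
\end{lemma}

\begin{proof}
Put $\|f\|^2=\int_0^R|f|^2m\,dx$ and $\mathcal E(f)=\int_0^R(|f'|^2-c|f|^2m)dx$. The solution of $\cL f=-s_0f$ with $f(0)=1$ and $f(R)=0$ has $f'(0)=-N(s_0)$. Integration by parts gives $N(s_0)=\mathcal E(f)-s_0\|f\|^2$. So the expression in the lemma is at least $\mathcal E(f)+\sigma\|f\|^2$.

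Choose smooth $\chi_1,\chi_2$ with $\chi_1^2+\chi_2^2=1$, $\chi_1(0)=1$, and $\chi_1=0$ on $[x_0,\infty)$. Then
$$
\mathcal E(f)\geq\mathcal E(\chi_1f)+\mathcal E(\chi_2f)-C\|f\|^2 .
$$
The function $\chi_1f$ goes from $1$ to $0$ on $[0,x_0]$, so $\mathcal E(\chi_1f)\geq1/x_0-C\|f\|^2$. The function $\chi_2f$ vanishes at $0$ and $R$, so $\mathcal E(\chi_2f)\geq-(M/2)\|f\|^2$. It remains to note that $\sigma\geq10M$ and that $M$ is large.
\end{proof}

\subsection{The uniqueness theorem}

\begin{theorem}\label{th.unique}
Let $n=1$, and let $a>0$, $b$, $c$ be arbitrary locally Lipschitz functions. If two invariant solutions of (\ref{eq.main}) on an open time interval $J$ agree at some $t_0\in J$, then they agree on all of $J$.
\end{theorem}

\begin{proof}
Translate $t_0$ to zero, and choose $T$ with $[-T,T]\subset J$. Lemmas \ref{le.good} and \ref{le.zeros} give $|A(B+NA)|\leq Ce^{-\varepsilon M/6}$ at $s_0$. Applied to the left of the origin, they give $|A(-B+\tilde NA)|\leq Ce^{-\varepsilon M/6}$ at $s_0$, where $\tilde N$ also satisfies Lemma \ref{le.weyl}. Adding the two expressions cancels $B$, and $|N+\tilde N|$ is bounded away from zero. Since $M\geq\kappa\re s_0$, we obtain
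$$
|A(s_0)|\leq Ce^{-\varepsilon M/12}\leq Ce^{-\eta\re s_0},\qquad\eta=\kappa^2T/12 .
$$
As $M\to\infty$, the point $s_0$ runs along a ray in the open first quadrant. The function $e^{\eta s}A(s)$ is of exponential type, and it is bounded on this ray, on the conjugate ray, and on the imaginary axis. By the Phragm\'en--Lindel\"of principle, it is bounded in the right half-plane. By the Paley--Wiener theorem, $w(t,0)=0$ for $0\leq t\leq\eta$.

The origin was an arbitrary state, and $\eta$ does not depend on it. So $u(t)=v(t)$ on $[0,\eta]$. The set of times at which $u$ and $v$ agree is closed in $J$. With any point, it contains all earlier times, by invariance, and a right neighborhood, by what we have shown. Hence it equals $J$.
\end{proof}

\begin{corollary}\label{cor.unique}
Let $n=1$.
\begin{enumerate}
\item[i)] Two homothetic forward performance processes that coincide almost surely at one positive time coincide at all times.
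\item[ii)] A homothetic forward performance process is determined by $u(0)$ if $P_\eta u(0)(y)<\infty$ for some $\eta>0$ and some $y$.
\item[iii)] If $c$ is bounded from above, every $P_t$ is injective on bounded continuous functions.
\end{enumerate}
\end{corollary}

\begin{proof}
For i), use Lemma \ref{le.inv} and the full support of $Y_t$. For ii), extend both solutions to $t\in(-\eta,0)$ by $P_{-t}u(0)$. They remain invariant classical solutions (see Appendix A), and zero is now an interior time. For iii), suppose that $P_tf=0$, and apply the theorem to $s\mapsto P_{t-s}f^\pm$ on $(-\infty,t)$. This gives $P_rf=0$ for all $r>0$, and we let $r\downarrow0$.
\end{proof}

\section{Examples of branching}\label{se.ex}

We call a family of smooth functions of $t\in\RR$ \emph{tame} if, on every compact interval, all its members satisfy $|\partial_t^jf|\leq C^{j+1}(j!)^{3/2}$ for all $j\geq0$, with a common $C$. Any other variables are regarded as indices of the family. Tame bump functions exist. If a tame sequence tends to zero locally uniformly, then so does each of its derivatives, by interpolation. If operators $\mathcal A_j$ act on the other variables, with norms at most $C^j/(j!)^2$, then $\sum_j\mathcal A_j\partial_t^j$ preserves tameness, because $(j+l)!\leq2^{j+l}j!\,l!$. Such a series does not enlarge supports in $t$. We denote by $\cG$ the space of real tame functions with compact support in $(0,\infty)$.

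\subsection{One factor: branching at time zero}

Let $\cL=\partial_y^2+b\,\partial_y$, with $b$ smooth, odd and nondecreasing on $[-R,R]$. Let $\tau_R$ be the exit time of $\xi$ from $(-R,R)$. The even solution of $\cL\varphi=s\varphi$ with $\varphi(0)=1$ is $\sum_j a_j(y)s^j$, where $a_0=1$ and $\cL a_j=a_{j-1}$. Since $b\geq0$ on $[0,R]$, we have $0\leq a_j(y)\leq y^{2j}/(2j)!$. Put
$$
D_R(s)=\sum_ja_j(R)s^j,\qquad\cN_R=\{D_R(-\partial_t)\phi:\ \phi\in\cG\}.
$$
For $\phi\in\cG$, the series $\sum_ja_j(y)(-\partial_t)^j\phi(t)$ is a bounded solution of (\ref{eq.main}) for $|y|\leq R$. It vanishes at $t=0$, and its boundary value is $g=D_R(-\partial_t)\phi$. Therefore,
\begin{equation}\label{eq.null}
\EE_yg(\tau_R)=0\quad(|y|\leq R),\qquad\EE_0g(t+\tau_R)=\phi(t).
\end{equation}

Assume that $b$ is constant near $R$. For large $K$, extend $b$ to $[-R-K,R+K]$, keeping it smooth, odd and nondecreasing, with $b=K$ on $[R+K^{-1/2},R+K]$. Then
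\begin{equation}\label{eq.delay}
\tau_{R+K}\to1\quad\text{in probability under }\PP_R,\quad\text{as }K\to\infty .
\end{equation}
Indeed, by comparison with Brownian motion, the time needed to reach $R+2K^{-1/2}$ tends to zero. From there, with probability at least $1-e^{-\sqrt K}$, the process stays where $b=K$ until it exits.

Thus, the new piece acts as a delay by one unit of time. The next result says that the delayed boundary value can be corrected so as to restore (\ref{eq.null}) exactly, at a small expected cost. Its proof is given in Appendix B.

\begin{proposition}\label{pr.delay}
Let $F_K(t)=\PP_R(\tau_{R+K}\leq t)$. For every $g\in\cN_R$,
$$
\inf_{\tilde g\in\cN_{R+K}}\int_0^\infty|\tilde g(t)-g(t-1)|\,F_K(t)\,dt\to0,\qquad\text{as }K\to\infty .
$$
\end{proposition}

\begin{theorem}\label{th.zero}
There exists a smooth, odd, nondecreasing $b$ on $\RR$ such that $\cL=\partial_y^2+b\,\partial_y$ generates a non-explosive diffusion, and (\ref{eq.main}) has two positive invariant solutions $u_\pm\in C^\infty([0,\infty)\times\RR)$ with $u_+(0)=u_-(0)$ and $u_+(t)\neq u_-(t)$ for every $t>0$.
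\end{theorem}

\begin{proof}
Start with $R_1=2$, $b=0$ on $[-2,2]$, and $g_1=D_{R_1}(-\partial_t)\phi$, where $\phi\in\cG$ and $\phi(1)=1$. Write $T_j=\tau_{R_j}$. We choose inductively $R_{j+1}=R_j+K$, the extension of $b$, and $g_{j+1}\in\cN_{R_{j+1}}$, so that $\PP_{R_j}(T_{j+1}\geq1/2)\geq1/2$ and
\begin{equation}\label{eq.cauchy}
\EE_y\big|g_{j+1}(t+T_{j+1})-g_j(t+T_j)\big|\leq4^{-j},\qquad t\geq0,\quad|y|\leq R_j-1 .
\end{equation}
To see that this is possible, note that, by symmetry, $T_{j+1}-T_j$ is independent of $T_j$ and has distribution function $F_K$. By (\ref{eq.delay}) and the uniform continuity of $g_j$, the quantity $\EE_y|g_j(t+T_{j+1}-1)-g_j(t+T_j)|$ tends to zero uniformly as $K\to\infty$. For $|y|\leq R_j-1$, the density of $T_j$ is bounded by a constant $C_j$. So the density of $t+T_{j+1}$ is at most $C_jF_K$, for every $t\geq0$. Proposition \ref{pr.delay} now gives (\ref{eq.cauchy}) for large $K$.

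The increments $T_{j+1}-T_j$ are independent, so $T_j\to\infty$, and there is no explosion. By (\ref{eq.cauchy}), the limit $\Xi(t)=\lim_jg_j(t+T_j)$ exists almost surely and in $L^1(\PP_y)$. Put
$$
u_\pm(t,y)=1+\EE_y\,\Xi(t)^\pm .
$$
These functions are limits of the solutions $1+\EE_yg_j^\pm(t+T_j)$, uniformly on compact subsets of $[0,\infty)\times\RR$. So they are smooth solutions up to $t=0$ (see Appendix A). Evaluating $\Xi(t+s)$ on the path $\xi_{s+\cdot}$ gives $\Xi(t)$. Hence $u_\pm$ are invariant, by the Markov property. By (\ref{eq.null}), $u_+(0)=u_-(0)$, whereas
$$
u_+(1,0)-u_-(1,0)\geq1-\sum_{j\geq1}4^{-j}>0 .
$$
By Theorem \ref{th.unique}, the two solutions differ at every positive time.
\end{proof}

\subsection{Two factors: branching from Merton's criterion}

We work in the unit disc $\DD$, with the equation $m\,u_t+\Delta u=0$. At each step, a long thin rectangle is attached, approximately, to every point of the circle. A suitably conditioned diffusion will most likely run along the rectangle in an almost deterministic time. The error of this approximation is absorbed by the boundary values on the long sides, which are seldom reached. A line has no such side exits. To attach the rectangles, we use the substitution $\zeta\mapsto\zeta^N$, familiar from the approximation of analytic martingales \cite{BS}. To keep the solutions exact, we use Vekua's complex Volterra equation \cite{Ve}.

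For a holomorphic $f$, write $f^*(\zeta)=\overline{f(\bar\zeta)}$. A \emph{weight} is a finite sum
$$
m(\zeta,\zeta')=\sum_if_i(\zeta)f_i^*(\zeta'),
$$
with $f_i$ holomorphic near $\overline\DD$. A \emph{solution for $m$} is a continuous tame function $u(t,\zeta,\zeta')$ on $\RR\times\overline\DD^2$, holomorphic in $\DD^2$ and real for $\zeta'=\bar\zeta$, such that $m\,u_t+4u_{\zeta\zeta'}=0$. We abbreviate $u(t,\zeta,\bar\zeta)$ to $u(t,\zeta)$, and similarly for $m$. These restrictions satisfy $m\,u_t+\Delta u=0$. The index $\theta$ runs over $\RR/2\pi\mathbb Z$. The next two propositions are proved in Appendix B.

\begin{proposition}\label{pr.block}
Let $(\phi_\theta)$ be a continuous tame family of real functions, supported in a compact interval $J$, with $|\phi_\theta|<1$. Then there exist a weight $\tilde m$ and solutions $V_\theta$, $H$, $e^{-t}Q$ for $\tilde m$, with $H$ and $Q$ independent of $t$, such that
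$$
V_\theta(t,0)=\phi_\theta(t),\qquad H(0)=Q(0)=1,\qquad|V_\theta|<H<Q/2\ \text{ on }\partial\DD .
$$
The family $(V_\theta)$ is continuous and tame, and it vanishes for $t\notin J+[0,3]$.
\end{proposition}

\begin{proposition}\label{pr.glue}
Let $u$ be a solution for $m$. Let $(V_\theta)$ be a continuous tame family of solutions for $\tilde m$, with $V_\theta(t,0)=u(t,e^{i\theta})$. Then, for large integers $N$, there exist solutions $u_N$ for the weights
$$
m_N(\zeta,\zeta')=m(\zeta,\zeta')+N^2(\zeta\zeta')^{N-1}\tilde m(\zeta^N,\zeta'^N),
$$
such that $u_N(t,0)=u(t,0)$ and, with $\zeta=re^{i\theta}$,
\begin{equation}\label{eq.glue}
u_N(t,\zeta)-\big[u(t,\zeta)+V_\theta(t,\zeta^N)-u(t,e^{i\theta})\big]\to0,\qquad\text{as }N\to\infty,
\end{equation}
uniformly on $\overline\DD$ and locally uniformly in $t$. If $u$ and all $V_\theta$ vanish on an open time interval, so does $u_N$. If they depend on $t$ only through a common factor $e^{-st}$, so does $u_N$.
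\end{proposition}

\begin{theorem}\label{th.two}
There exists an operator $\cL$ on $\RR^2$, with real-analytic coefficients, $a\geq\mathrm{Id}$ and $c=0$, which generates a reversible non-explosive diffusion, and for which (\ref{eq.main}) has a smooth solution $w\not\equiv0$ with $|w|\leq1$ and $w(t)=0$ for $t\leq1$. Consequently, the functions $1+\alpha w$, $|\alpha|<1$, are distinct positive invariant solutions, all equal to one for $t\leq1$.
\end{theorem}

\begin{proof}
We construct weights $m_j$ and solutions $u_j$, $h_j$, $e^{-t}v_j$ for $m_j$, where $h_j$ and $v_j$ do not depend on $t$, and $u_j$ has compact time support in $(1,\infty)$, such that
\begin{equation}\label{eq.ind}
u_j(t,0)=\phi(t),\qquad h_j(0)=1,\qquad|u_j|<h_j<2^{-j}v_j\ \text{ on }\partial\DD .
\end{equation}
Start with $m_0=h_0=1$ and
$$
v_0=\sum_l\frac{(\zeta\zeta'/4)^l}{(l!)^2},\qquad u_0=\sum_l\frac{(-\zeta\zeta'/4)^l}{(l!)^2}\,\phi^{(l)}(t),
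$$
where $0\neq\phi\in\cG$ is supported in $(1,2)$ and is scaled so that $|u_0|<1$.

Given step $j$, apply Proposition \ref{pr.block} to $\phi_\theta=u_j(\cdot,e^{i\theta})/h_j(e^{i\theta})$. Then apply Proposition \ref{pr.glue}, with a common $N$, to $u_j$, $h_j$, $e^{-t}v_j$ and the respective families
$$
h_j(e^{i\theta})V_\theta,\qquad h_j(e^{i\theta})H,\qquad v_j(e^{i\theta})e^{-t}Q .
$$
By (\ref{eq.glue}), the new functions at $e^{i\theta}$ are uniformly close to these families at $e^{iN\theta}$. By compactness, (\ref{eq.ind}) holds at step $j+1$ for all large $N$. Moreover, as $N\to\infty$, the new solutions tend to the old ones uniformly on compact subsets of $\DD$ (and, for $u_j$, uniformly in $t$). The new weight tends to the old one locally uniformly in $\DD^2$.

After step $j$, choose $r_j\in(1-2^{-j},1)$ with $v_j>2^jh_j$ on $|\zeta|=r_j$. Take each subsequent $N$ so large that these inequalities persist and that all changes are summable on compact sets. We obtain limits $m$, $u$, $h$, $v$, with $m\geq1$ real-analytic, and
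$$
m\,u_t+\Delta u=0,\qquad\Delta h=0,\qquad\Delta v=mv\qquad\text{in }\DD .
$$
The maximum principle extends $|u_j|\leq h_j$ and $v_j\geq0$ to the disc. Hence $|u|\leq h$ and $v\geq0$. Since $h(0)=1$, we have $h>0$. Also, $u(t,0)=\phi(t)$, and $u(t)=0$ for $t\leq1$. Put
$$
\cL f=\frac1{mh^2}\,\mathrm{div}\big(h^2\nabla f\big),\qquad w=u/h .
$$
Then $w_t+\cL w=0$ and $\cL(v/h)=v/h$. As $v/h\geq2^j$ on $|\zeta|=r_j$, the exit time $T_j$ from $\{|\zeta|<r_j\}$ satisfies $\EE_\zeta e^{-T_j}\leq2^{-j}v(\zeta)/h(\zeta)$. So the diffusion never leaves $\DD$, and all bounded nonnegative solutions are invariant.

Finally, choose a power series $f$ with nonnegative coefficients, convergent and unbounded on $[0,1)$, such that $f(|\zeta|^2)^2\geq m(\zeta)$. The map $\zeta\mapsto\zeta f(|\zeta|^2)$ is a real-analytic diffeomorphism of $\DD$ onto $\RR^2$. The singular values of its differential are at least $f(|\zeta|^2)$. It therefore transports $\cL$ to an operator with $a\geq\mathrm{Id}$.
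\end{proof}

By Remark \ref{rem.BS}, for every $\gamma\in(0,1)$ and $\rho\neq0$, Theorems \ref{th.zero} and \ref{th.two} give forward performance processes with the same initial preferences and different optimal portfolios.

\section{Summary}

In a one-factor model, the martingale property makes a homothetic forward performance process depend only on its value at any positive time. No growth condition is needed. Its value at time zero suffices under the integrability condition of Corollary \ref{cor.unique}, but not in general. With two factors, an investor can follow Merton's criterion for a whole period and still have a continuum of time-consistent continuations.

Two questions remain open. The factor in Theorem \ref{th.two} has non-constant volatility, and we do not know whether branching at a positive time is possible for a Brownian motion with drift in $\RR^n$, $n\geq2$. We also do not know whether Theorem \ref{th.unique} has an analogue for non-homothetic preferences.

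\section{Appendix A}

\subsection{Parabolic equations}

Let $f\geq0$ be continuous, with $P_Tf(y_0)<\infty$ for some $y_0$. Then $P_{T-t}f$ is a classical solution of (\ref{eq.main}) on $(0,T)\times\RR^n$. Indeed, it is an increasing limit of solutions on balls, and the local Harnack and Schauder estimates apply (cf. \cite{Li}). The Schauder estimates for (\ref{eq.main}) at time $t$ involve only later times. So, for smooth coefficients, locally uniform convergence of solutions on $[0,\infty)\times\RR^n$ implies convergence of all derivatives up to $t=0$. Applied to $\PP_y(\tau_R\leq t)$, interior estimates also bound the density of $\tau_R$, uniformly in $|y|\leq R-1$.

\subsection{One-dimensional diffusions}

On a compact interval, a solution of $\cL f=sf$ with fixed Cauchy data is entire of order $1/2$ in $s$. Hadamard's theorem therefore expresses its endpoint value as a product over the corresponding simple eigenvalues, as in (\ref{eq.prod}). The Dirichlet eigenvalues grow like $k^2$, depend continuously on the interval, and decrease when it grows. For $s>-\lambda_1$, the function $\EE_x[e^{\int_0^\tau(c-s)}g(\xi_\tau)]$ is the solution of $\cL f=sf$ with boundary values $g$. The kernel of $P_t$ with respect to the speed measure is positive and symmetric. See \cite{IM} and \cite{Pi}.

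\subsection{Entire functions}

We use the following facts (cf. \cite{Le}). By the Phragm\'en--Lindel\"of principle, a function of order less than $\pi/\alpha$, holomorphic in a closed sector of opening $\alpha$, obeys inside the sector any constant bound that holds on its sides. Consequently, if $E$ is entire of zero exponential type and $\log|E(s)|\leq C(1+|s|^\nu)$ on the line $\re s=1$, with $\nu<1$, then the same bound holds everywhere, with a constant depending only on $C$ and $\nu$.

By the Paley--Wiener theorems, an $L^2$ function whose Fourier transform is entire of exponential type at most $\alpha$ is supported in $[-\alpha,\alpha]$. A function on $[0,T]$ whose Laplace transform is $O(e^{-\eta\re s})$ in the right half-plane vanishes on $[0,\eta]$.

Finally, an entire quotient of two entire functions of exponential type at most $\alpha$ has type at most $12\alpha$. This follows from the first fundamental theorem and the inequality $\log M(r)\leq3T(2r)$ between the maximum modulus and the Nevanlinna characteristic.

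\section{Appendix B}

\subsection{Proof of Proposition \ref{pr.delay}}

We denote Laplace transforms by hats. We first show that, for a bounded function $z$ on $(0,\infty)$,
\begin{equation}\label{eq.dual}
\int z\tilde g\,dt=0\ \text{ for all }\tilde g\in\cN_R\quad\Longleftrightarrow\quad D_R\hat z\ \text{ is entire of zero exponential type.}
\end{equation}
Let $\chi\in\cG$ be supported in $(0,\alpha)$. The bounded function $z*D_R(\partial_t)\chi$ has transform $D_R\hat z\hat\chi$. Its value at $t\geq\alpha$ is the integral of $z$ against $D_R(-\partial)\phi$, where $\phi=\chi(t-\cdot)$. Every $\phi\in\cG$ arises in this way. By the Paley--Wiener theorem, the left side of (\ref{eq.dual}) holds if and only if $D_R\hat z\hat\chi$ is entire of type at most $\alpha$, for all such $\alpha$ and $\chi$. The functions $\hat\chi$ have no common zero, and $\alpha$ is arbitrarily small. So (\ref{eq.dual}) follows from the last fact in Appendix A.

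Write $D=D_R$ and $\tilde D=D_{R+K}$. Below, $C$ does not depend on $K$. By the Hahn--Banach theorem, the infimum in the proposition equals $\int z_K(t)g(t-1)dt$, for some $z_K$ that annihilates $\cN_{R+K}$ and satisfies $|z_K|\leq F_K$. By (\ref{eq.dual}), $E_K=\tilde D\hat z_K$ is entire of zero type. We claim that
\begin{equation}\label{eq.normal}
\log|E_K(s)|\leq C\big(1+|s|^{4/5}\big),\qquad s\in\mathbb C .
\end{equation}

We have $\tilde D(s)=\prod_k(1+s/\lambda_k)$, where $\lambda_k>0$ are the eigenvalues of $-\cL$ on $(0,R+K)$, with a Neumann condition at zero and a Dirichlet condition at $R+K$. Conjugation by $\exp(\frac12\int b)$ turns $-\cL$ into $-\partial_y^2+b^2/4+b'/2$, with the same boundary conditions. This potential is nonnegative, and it equals $K^2/4$ beyond $R+1$. By Neumann bracketing at $R+1$, the counting function of the eigenvalues satisfies
\begin{equation}\label{eq.count}
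\mathfrak n(\lambda)\leq C(1+\sqrt\lambda)+K\sqrt\lambda\,\mathbf 1_{\{\lambda\geq K^2/4\}} .
\end{equation}
For $\sigma\geq1$, we have $|\hat z_K(\sigma+i\omega)|\leq\hat F_K(\sigma)=D(\sigma)/(\sigma\tilde D(\sigma))$, and $D(\sigma)\leq e^{R\sqrt\sigma}$. Hence,
$$
\log|E_K(\sigma+i\omega)|\leq R\sqrt\sigma+\log\frac{|\tilde D(\sigma+i\omega)|}{\tilde D(\sigma)}
=R\sqrt\sigma+\int_0^\infty\frac{\omega^2\,\mathfrak n(\lambda)\,d\lambda}{(\lambda+\sigma)\big((\lambda+\sigma)^2+\omega^2\big)} .
$$
Inserting (\ref{eq.count}), we obtain two bounds:
\begin{align}
\log|E_K(\sigma+i\omega)|&\leq C\sqrt\sigma+CK\omega^2\sigma^{-3/2},\qquad\sigma\geq1,\label{eq.b1}\\
\log|E_K(1+i\omega)|&\leq C\big(1+\sqrt{|\omega|}+\omega^2/K^2\big).\label{eq.b2}
\end{align}
The same integral is $O(K\sqrt{|\omega|})$ for $\sigma=1$. So each $E_K$ has order at most $1/2$.

Put $\theta=K^{-1/2}$, and write $s-1=re^{i\vartheta}$. On the rays $\vartheta=\theta$ and $\vartheta=2\pi-\theta$, the bound (\ref{eq.b1}) gives $\log|E_K|\leq C(1+\sqrt r)$. The sector between these rays has opening less than $2\pi$. So the Phragm\'en--Lindel\"of principle yields, in this sector,
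$$
\log|E_K(s)|\leq C+C\sqrt r\,\frac{\sin(\vartheta/2)}{\sin(\theta/2)}\leq C\big(1+\sqrt{Kr}\big).
$$
We combine this with (\ref{eq.b2}), noting that
$$
\min\big(\omega^2/K^2,\sqrt{K|\omega|}\big)\leq(\omega^2/K^2)^{1/5}(K|\omega|)^{2/5}=|\omega|^{4/5}.
$$
This proves (\ref{eq.normal}) on the line $\re s=1$, and hence everywhere.

Any sequence $K\to\infty$ thus has a subsequence along which $E_K\to E$ locally uniformly, with $E$ of zero type, and $z_K\to z$ weakly$^*$ in $L^\infty$. By (\ref{eq.delay}), $z=0$ on $(0,1)$, and $D(s)/\tilde D(s)=\EE_Re^{-s\tau_{R+K}}\to e^{-s}$ for $\re s>0$. So $E=D\hat z_1$, where $z_1=z(\cdot+1)$. By (\ref{eq.dual}), $\int z_K(t)g(t-1)dt\to\int z_1g\,dt=0$. \qed

\subsection{Proof of Proposition \ref{pr.block}}

Choose $q\in(0,1)$ with $|\phi_\theta|\leq q$, and $\varepsilon\in(0,1/10)$ with $qe^{3\varepsilon}<1$. Consider the Bernstein polynomial of $\tau\mapsto\phi_\theta(t-\tau)$ on $[0,3]$:
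$$
p(t,\tau)=\sum_{j=0}^d\binom dj\Big(\frac\tau3\Big)^j\Big(1-\frac\tau3\Big)^{d-j}\phi_\theta\Big(t-\frac{3j}d\Big).
$$
Then $p(t,0)=\phi_\theta(t)$, and $|p|\leq q$ for $\tau\in[0,3]$. Bernstein polynomials converge in $C^1$, uniformly over sets bounded in $C^2$. So we can fix $d$ such that $|p_t+p_\tau|\leq q\varepsilon$ for $\tau\in[0,3]$ and all $t,\theta$.

For large $k$, consider the rectangle $\mathcal R=\{-1\leq x\leq6k,\ |y|\leq\pi/(2k)\}$. Put $\tau=x/(2k)$, $\eta=ky$, $k_\nu=\sqrt{k^2-\nu}$, and $\mathcal D=\partial_t+\partial_\tau+\partial_\tau^2/(4k^2)$. Define
$$
V_\theta=e^{kx}\sum_{j\geq0}\frac{(-y^2)^j}{(2j)!}\,(k^2+\mathcal D)^jp,
$$
$$
H=e^{k_\varepsilon x}\cos(k_\varepsilon y),\qquad Q=\cosh(k_{-1/2}\,x)\cos(k_{1/2}\,y).
$$
The operator $\partial_\tau$ is bounded on polynomials of degree $d$. So, for bounded complex $\tau$, we have $|\partial_t^l\mathcal D^jp|\leq C^{j+l+1}((j+l)!)^{3/2}$, with $C$ independent of $k\geq1$. Hence $V_\theta$ is entire in $(x,y)$, and tame for $(x,y)$ in compact subsets of $\mathbb C^2$. Direct differentiation gives
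$$
\partial_tV_\theta+\Delta V_\theta=0,\qquad\Delta H=0,\qquad\Delta Q=Q .
$$
The values at the origin and the time support are as required.

For $|\eta|\leq\pi/2$, we have
$$
\cos\big(\eta\sqrt{1+s}\big)=\cos\eta-\frac s2\,\eta\sin\eta+\sum_{j\geq2}c_j(\eta)s^j,\qquad|c_j|\leq\frac{C^j}{(2j)!}.
$$
Substituting $s=\mathcal D/k^2$ and $s=-\nu/k^2$, we obtain, uniformly on $\mathcal R$ as $k\to\infty$,
\begin{align*}
e^{-kx}V_\theta&=p\cos\eta-(p_t+p_\tau)\frac{\eta\sin\eta}{2k^2}+O(k^{-4}),\\
\cos(k_\nu y)&=\cos\eta+\nu\,\frac{\eta\sin\eta}{2k^2}+O(k^{-4}).
\end{align*}
In particular, $\cos(k_\varepsilon y)$ is at least a positive multiple of $k^{-2}$. As $\tau\in[-1/(2k),3]$, the bounds on $p$ and $p_t+p_\tau$ hold on $\mathcal R$ up to $o(1)$. Since $6k(k-k_\varepsilon)\to3\varepsilon$,
$$
|V_\theta|\leq(q+o(1))\,e^{kx}\cos(k_\varepsilon y)\leq\big(qe^{3\varepsilon}+o(1)\big)H\qquad\text{on }\mathcal R .
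$$

Next, we compare $Q$ and $H$ on $\partial\mathcal R$. Throughout $\mathcal R$, we have $\cos(k_{1/2}y)\geq\cos(k_\varepsilon y)$ and $\cosh(k_{-1/2}x)\geq\frac12e^{k_\varepsilon x}$. On the left side, $Q/H\geq e^{k_\varepsilon}$. On the right side, $Q/H\geq\frac12e^{3/2}+o(1)$. On the long sides, $Q/H\geq1/(4\varepsilon)+o(1)$. All three bounds exceed $2$ for large $k$. We fix $k$ so that $|V_\theta|<H$ on $\mathcal R$ and $Q>2H$ on $\partial\mathcal R$.

Let $\Phi_0$ map $\DD$ conformally onto the interior of $\mathcal R$, with $\Phi_0(0)=0$. Put $\Phi(\zeta)=\Phi_0(r\zeta)$, with $r<1$ so close to one that $Q>2H$ on $\Phi(\partial\DD)$. The substitution $x+iy=\Phi(\zeta)$, $x-iy=\Phi^*(\zeta')$ gives the desired solutions, for the weight $\tilde m=\Phi'(\zeta)(\Phi')^*(\zeta')$. \qed

\subsection{Proof of Proposition \ref{pr.glue}}

For a weight $m=\sum_if_if_i^*$, define
$$
\cK_mu(\zeta,\zeta')=\frac14\int_0^\zeta\!\!\int_0^{\zeta'}m\,u,\qquad
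\cS_m=\sum_{j\geq0}(-\cK_m\partial_t)^j,
$$
where the integrals are taken along radii. Put $\varpi(r)=\sum_i\max_{|\zeta|=r}|f_i|$ and $\ell(m)=\int_0^1\varpi(r)dr$. Since $|m(\zeta,\zeta')|\leq\varpi(|\zeta|)\varpi(|\zeta'|)$, iterated integration gives
\begin{equation}\label{eq.volterra}
\|\cK_m^j\|\leq\frac{\ell(m)^{2j}}{4^j(j!)^2}.
\end{equation}
This holds in the uniform norm on $\overline\DD^2$, and also in the uniform norm on each square
$$
\Sigma_\theta=\{(re^{i\theta},r'e^{-i\theta}):\ 0\leq r,r'\leq1\}.
$$
Thus $\cS_m$ is the inverse of $1+\cK_m\partial_t$ on tame functions, on either domain. A solution $u$ for $m$ satisfies
$$
u+\cK_mu_t=g:=u(t,\zeta,0)+u(t,0,\zeta')-u(t,0,0).
$$
Conversely, if $f(t,\zeta)$ is tame, continuous on $\RR\times\overline\DD$ and holomorphic in $\DD$, then $\cS_m\big(f(t,\zeta)+f^*(t,\zeta')\big)$ is a solution for $m$. Note that $\ell(m_N)=\ell(m)+\ell(\tilde m)$. So (\ref{eq.volterra}) holds for $m_N$ uniformly in $N$.

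On $\Sigma_\theta$, consider the approximate solution
$$
\tilde u_N=u(t,\zeta,\zeta')+V_\theta(t,\zeta^N,\zeta'^N)-u(t,e^{i\theta}).
$$
Write $\cK_{m_N}=\cK_m+\cK'_N$. Below, $o(1)$ denotes a tame sequence that tends to zero on $\Sigma_\theta$, uniformly in $\theta$ and locally uniformly in $t$. We have
\begin{align*}
\cK_m\big[V_\theta(t,\zeta^N,\zeta'^N)-u(t,e^{i\theta})\big]&=o(1),\\
\cK'_N\big[u(t,\zeta,\zeta')-u(t,e^{i\theta})\big]&=o(1),\\
\cK'_N\big[V_\theta(t,\zeta^N,\zeta'^N)\big]&=(\cK_{\tilde m}V_\theta)(t,\zeta^N,\zeta'^N).
\end{align*}
In the first line, the integrand is bounded and tends to zero for $r,r'<1$. In the second line, the kernel of $\cK_N'$ has bounded mass, which concentrates at $r=r'=1$, where the integrand vanishes. The third line is a change of variables. Put $G_\theta(t,\omega)=V_\theta(t,\omega,0)-V_\theta(t,0,0)$. The integral equations for $u$ and $V_\theta$ now give
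\begin{equation}\label{eq.approx}
\tilde u_N+\cK_{m_N}\partial_t\tilde u_N=g+G_\theta(t,\zeta^N)+G_\theta^*(t,\zeta'^N)+o(1).
\end{equation}

It remains to replace $G_\theta(t,\zeta^N)$ by a holomorphic function of $\zeta$. Let $d=\lfloor N^{1/4}\rfloor$. The Fej\'er mean of order $d$ of $G$, in the variables $\theta$ and $\arg\omega$, has the form
$$
\sum_{|j|\leq d}\ \sum_{l=1}^dc_{jl}(t)e^{ij\theta}\omega^l,
$$
and it converges to $G$ uniformly for $\omega\in\overline\DD$. The means and the coefficients $c_{jl}$ obey the same derivative bounds in $t$ as $G$. Put
$$
f_N(t,\zeta)=\sum_{|j|\leq d}\ \sum_{l=1}^dc_{jl}(t)\zeta^{j+Nl}.
$$
We have $|r^{j+Nl}-r^{Nl}|\leq d/(N-d)$ for $r\in[0,1]$, and $d^3/N\to0$. So $f_N(t,\zeta)=G_\theta(t,\zeta^N)+o(1)$ on $\Sigma_\theta$. Define
$$
u_N=\cS_{m_N}\big(g+f_N(t,\zeta)+f_N^*(t,\zeta')\big).
$$
This is a solution for $m_N$, and $u_N(t,0)=u(t,0)$. By (\ref{eq.approx}), $u_N-\tilde u_N=\cS_{m_N}e_N$ on $\Sigma_\theta$, with $e_N=o(1)$. Each term of this series tends to zero. By (\ref{eq.volterra}) and tameness, the $j$-th term is at most $C^{j+1}(j!)^{-1/2}$. Hence $u_N-\tilde u_N\to0$, and the case $r=r'$ is (\ref{eq.glue}). Every operation above is linear and acts on $t$ only by differentiation, which gives the last two assertions. \qed

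\begin{thebibliography}{99}

\bibitem{ASS} L.~Avanesyan, M.~Shkolnikov and R.~Sircar. Construction of a class of forward performance processes in stochastic factor models, and an extension of Widder's theorem. \emph{Finance Stoch.} 24, 2020. arXiv:1805.04535.

\bibitem{AS} L.~Avanesyan and R.~Sircar. Power mixture forward performance processes. arXiv:2012.10847.

\bibitem{BS} S.~Bu and W.~Schachermayer. Approximation of Jensen measures by image measures under holomorphic functions and applications. \emph{Trans. Amer. Math. Soc.} 331, 1992.

\bibitem{DZ} H.~Dong and Q.~S. Zhang. Time analyticity for the heat equation and Navier--Stokes equations. \emph{J. Funct. Anal.} 279, 2020. arXiv:1907.01687.

\bibitem{EKM} N.~El Karoui and M.~Mrad. An exact connection between two solvable SDEs and a nonlinear utility stochastic PDE. \emph{SIAM J. Financial Math.} 4, 2013.

\bibitem{FR} H.~O. Fattorini and D.~L. Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.} 43, 1971.

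\bibitem{HH} V.~Henderson and D.~Hobson. Horizon-unbiased utility functions. \emph{Stochastic Process. Appl.} 117, 2007.

\bibitem{IM} K.~It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.

\bibitem{Ke} J.~T. Kent. Eigenvalue expansions for diffusion hitting times. \emph{Z. Wahrsch. Verw. Gebiete} 52, 1980.

\bibitem{KT} A.~Kor\'anyi and J.~C. Taylor. Minimal solutions of the heat equation and uniqueness of the positive Cauchy problem on homogeneous spaces. \emph{Proc. Amer. Math. Soc.} 94, 1985.

\bibitem{KL} U.~K\"uchler and U.~Lunze. On the tail $\sigma$-field and the minimal parabolic functions for one-dimensional quasi-diffusions. \emph{Z. Wahrsch. Verw. Gebiete} 51, 1980.

\bibitem{Le} B.~Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.

\bibitem{Li} G.~M. Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

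\bibitem{LZ} F.~Lin and Q.~S. Zhang. On ancient solutions of the heat equation. \emph{Comm. Pure Appl. Math.} 72, 2019.

\bibitem{LM} J.-L. Lions and B.~Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.} 8, 1960.

\bibitem{Mi} K.~Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients. \emph{Arch. Rational Mech. Anal.} 54, 1974.

\bibitem{MZ} M.~Musiela and T.~Zariphopoulou. Portfolio choice under dynamic investment performance criteria. \emph{Quant. Finance} 9, 2009.

\bibitem{NT} S.~Nadtochiy and M.~Tehranchi. Optimal investment for all time horizons and Martin boundary of space-time diffusions. \emph{Math. Finance} 27, 2017. arXiv:1308.2254.

\bibitem{Pi} R.~G. Pinsky. \emph{Positive Harmonic Functions and Diffusion}. Cambridge University Press, 1995.

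\bibitem{Ro} U.~R\"osler. The tail $\sigma$-field of time-homogeneous one-dimensional diffusion processes. \emph{Ann. Probab.} 7, 1979.

\bibitem{Ty} A.~Tychonoff. Th\'eor\`emes d'unicit\'e pour l'\'equation de la chaleur. \emph{Mat. Sb.} 42, 1935.

\bibitem{Ve} I.~N. Vekua. \emph{New Methods for Solving Elliptic Equations}. North-Holland, 1967.

\bibitem{Za} T.~Zariphopoulou. A solution approach to valuation with unhedgeable risks. \emph{Finance Stoch.} 5, 2001.

\end{thebibliography}

\end{document}
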